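# EMPIRICAL BAYES ESTIMATION OF A DISTRIBUTION FUNCTION WHEN THE PRIOR ONLY RESEMBLES A DIRICHLET PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Korwar and Hollander showed that a linear estimator $G_n$ of a distribution function, built from a current sample and $n$ past samples of size $m$, is asymptotically optimal under a Dirichlet process prior. We determine how far the assumption on the prior can be weakened. Fix a non-atomic parameter $\alpha$, take weighted squared error loss, and assume only that samples of size $r$, $2\le r\le m$, have the law they would have under the Dirichlet process. For every $n$, the minimax regret over these priors equals $\binom{2m}{m+r}/\binom{2m}{m}$ up to a factor polynomial in $m$, and $G_n$ attains this order as $n\to\infty$. For priors that the data cannot distinguish from the Dirichlet process ($r=m$), the order is $4^{-m}$. There is a threshold at $r\asymp\sqrt{m\log m}$. Above it $G_n$ is uniformly efficient as $m\to\infty$. Below it the worst-case regret of every estimator is asymptotically at least the whole Dirichlet Bayes risk, however many past samples are available. We also show that an infinite exchangeable sequence which follows the Blackwell–MacQueen urn for $r$ steps stays close to it in total variation for order $r^2/\log r$ steps, and that this order cannot be improved.

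**1. Introduction.** Let $P_1,\dots,P_{n+1}$ be independent random distributions on $\mathbb R$ with a common prior $\Pi$. A sample of size $m$ is drawn from each, with sample distribution functions $\hat F_1,\dots,\hat F_{n+1}$. The distribution function $F$ of $P_{n+1}$ is to be estimated, and the loss of an estimate $\delta$ is $\int(F-\delta)^2dW$, where $W$ is a finite measure. Write $R_n(\delta,\Pi)$ for the overall expected loss and $R(\Pi)$ for the minimum Bayes risk. Their difference is the *regret*.

Throughout, $\alpha$ is a fixed finite non-atomic measure on $\mathbb R$, $A=\alpha(\mathbb R)>0$, and $F_0$ is the distribution function of $\alpha/A$. We assume $V=\int F_0(1-F_0)\,dW>0$. Under the Dirichlet process prior with parameter $\alpha$, Ferguson's [4] Bayes estimator and its risk are

$$(1.1)\qquad \tilde F=\frac{AF_0+m\hat F_{n+1}}{A+m},\qquad R(\alpha)=\frac{AV}{(A+1)(A+m)} .$$

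Korwar and Hollander [9] define $G_n$ by substituting the average of $\hat F_1,\dots,\hat F_n$ for $F_0$. They prove that its overall expected loss is $(1+A/(mn))R(\alpha)$, so that it is asymptotically optimal in the sense of Robbins [13]. Zehnwirth [17] removed the assumption that $A$ is known. Goldstein [5] showed that estimators of the form (1.1) arise, for general priors, as the best linear rules. Neither result says how much a nonlinear rule could gain if the prior is not Dirichlet.

The data cannot settle whether it is. Let $\mu_N^\Pi=\int P^N\,d\Pi(P)$ be the law of a sample of size $N$. Let $\mu_N$ be this law under the Dirichlet process, that is, the law of the urn of Blackwell and MacQueen [2]. Past samples reveal at most $\mu^\Pi_m$, whereas the Bayes estimator depends on $\mu^\Pi_{m+1}$. We therefore study the classes

$$(1.2)\qquad \mathcal C_r=\{\Pi:\ \mu_r^\Pi=\mu_r\},\qquad r\ge2,$$

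and the quantities

$$(1.3)\qquad \rho_n(m,r)=\inf_\delta\sup_{\Pi\in\mathcal C_r}\{R_n(\delta,\Pi)-R(\Pi)\},\qquad \Delta(m,r)=\sup_{\Pi\in\mathcal C_r}\{R(\alpha)-R(\Pi)\}.$$

The infimum is over all estimators, including those that use $\alpha$. The risks of $\tilde F$ and $G_n$ involve only two moments of $F(t)$, so they are constant on $\mathcal C_2$. Hence

$$(1.4)\qquad \rho_n(m,r)\le\Delta(m,r)\le R(\alpha),\qquad \sup_{\Pi\in\mathcal C_r}\{R_n(G_n,\Pi)-R(\Pi)\}=\Delta(m,r)+\frac{A\,R(\alpha)}{mn}.$$

If $r>m$, then $\Delta(m,r)=0$. For $2\le r\le m$ and all $n\ge1$, we show in Sections 2 and 3 that

$$(1.5)\qquad m^{-C}\Lambda(m,r)\le\rho_n(m,r)\le\Delta(m,r)\le m^{C}\Lambda(m,r),\qquad \Lambda(m,r)=\binom{2m}{m+r}\Big/\binom{2m}{m},$$

where $C$ depends only on $\alpha$ and $W$. Thus, even if the data have exactly the law prescribed by the Dirichlet model, no estimator is uniformly asymptotically optimal. The unavoidable regret is then only $4^{-m}$, up to a polynomial factor.

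Since $\Lambda(m,r)\le e^{-r^2/(2m)}$, (1.5) makes $\Delta$ negligible relative to $R(\alpha)$ once $r$ exceeds a large multiple of $\sqrt{m\log m}$. In Section 4 we show that the logarithm cannot be removed. There is a $c>0$, depending only on $A$, such that

$$(1.6)\qquad \inf_n\rho_n(m,r)/R(\alpha)\to1\quad\text{as }m\to\infty\text{ with }2\le r\le c\sqrt{m\log m}.$$

Section 5 gives the corresponding results for the mean when $\alpha$ has bounded support. We do not determine the best $C$ in (1.5) or the best constant at the threshold. The priors in our lower bounds depend on $m$, $r$ and $n$.

The closest earlier results concern binary observations. Skibinsky [15] bounded by $2^{-m}$ the cost of knowing only $m$ moments of the prior of a binomial parameter. Li and Yang [10] showed that the worst-case regret in that problem has exponential order $(3.583\ldots)^{-m}$. They also extended the bound $2^{-m}$ to monotone binary regression, where they leave the exact base open. Hernández [7] gives a local expansion of the regret of a moment-matched beta prior. Bogdanov, Mande, Thaler and Williamson [3] proved that two long exchangeable binary strings with equal $r$-dimensional marginals have $N$-dimensional marginals within $O(N^{3/2})e^{-r^2/(1156N)}$. Williamson [16] found the exact exponential order for $N=r+1$. In our problem the observations range over a continuum, and the number of distinct values in a sample is unbounded. We know of no earlier bound like (1.5) or (1.6) in this setting.

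**2. Near optimality of $G_n$.** We use two known results. Let $(x)_j=x(x+1)\cdots(x+j-1)$, let $\Sigma_k$ be the simplex of probability vectors $(p_0,\dots,p_k)$, and let $K_N$ be the number of distinct values in a sample of size $N$.

THEOREM 2.1 (see [2], [4], [8]). *Let $P$ be a Dirichlet process with non-atomic parameter $\alpha$.*

(a) *Given a sample $x_1,\dots,x_k$, $P$ is a Dirichlet process with parameter $\alpha+\sum\delta_{x_i}$.*

(b) *Let $I_0,\dots,I_k$ partition $\mathbb R$, with $a_i=\alpha(I_i)>0$. Then $P=\sum p_iQ_i$, where $p,Q_0,\dots,Q_k$ are independent, $p$ is Dirichlet with parameter $(a_0,\dots,a_k)$, and $Q_i$ is a Dirichlet process with parameter $\alpha(\cdot\cap I_i)$.*

(c) *$K_N$ is a sum of independent Bernoulli variables with means $A/(A+i)$, $0\le i<N$. Given the pattern of ties, the distinct values are independent with law $\alpha/A$.*

THEOREM 2.2 (Griffiths and Spanò [6, Proposition 2.1]). *Consider the Dirichlet distribution on $\Sigma_k$ with parameter $b$, and put $|b|=\sum b_i$. Let $\Phi_j(p,q)=\sum\phi(p)\phi(q)$, summed over an orthonormal basis of its orthogonal polynomials of degree $j$. Then*

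$$\xi_M(p,q):=\sum_{|\nu|=M}\ \prod_{i=0}^k\frac{(p_iq_i)^{\nu_i}}{\nu_i!\,(b_i)_{\nu_i}}=\sum_{j=0}^M\frac{\Phi_j(p,q)}{(M-j)!\,(|b|)_{M+j}} .$$

Put $\lambda_{j,N}=\prod_{i=0}^{j-1}(N-i)/(A+N+i)$. This vanishes for $j>N$, and equals $\Lambda(N,j)$ when $A=1$. Elementary estimates of the products give, for $j\le N$,

$$(2.1)\qquad e^{-A}\Lambda(N,j)\le\lambda_{j,N}\le2\Lambda(N,j),\qquad e^{-2j^2/N}\le\Lambda(N,j)\le e^{-j^2/(2N)} .$$

If $N\le N'$, the ratio $\lambda_{j,N}/\lambda_{j,N'}$ is nonincreasing in $j\le N'$. For $N'=2N$ and $i\le N$, its $i$th factor is at most $1-i/(2N-i)$. Hence

$$(2.2)\qquad \lambda_{j,N}\le e^{-j(j-1)/(4N)}\lambda_{j,2N}.$$

Fix $k\ge1$, and let $\tau$ be the Dirichlet distribution on $\Sigma_k$ with parameter $(A,1,\dots,1)$. For a finite signed measure $\sigma$ on $\Sigma_k$, write $\sigma(p^\nu)$ for the integral of $\prod p_i^{\nu_i}$. For $N\ge k$ define a seminorm by

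$$(2.3)\qquad \|\sigma\|_N^2=\sum_{|\nu|=N-k}c_N(\nu)\frac{\sigma(p^\nu)^2}{\tau(p^\nu)},\qquad c_N(\nu)=\frac{N!}{\nu_0!\prod_{i\ge1}(\nu_i+1)!}.$$

The next lemma is proved by comparing the sample sizes $N$ and $2N$. The device is modeled on Banaszczyk's [1] comparison of Gaussian sums over a lattice at two scales.

LEMMA 2.3. *Let $\kappa=4(A+6)$ and $r<N\le N'\le r^2/(\kappa k)$. If a probability measure $\sigma$ has the same moments as $\tau$ up to degree $r-k$, then*

$$\|\sigma\|_N\le3\|\tau\|_N,\qquad \|\sigma-\tau\|_N^2\le4\,\frac{\lambda_{r+1,N}}{\lambda_{r+1,N'}}\,\|\tau\|_{N'}^2 .$$

PROOF. Take $b=(A,2,\dots,2)$ in Theorem 2.2. For $|\nu|=N-k$ we have $\tau(p^\nu)=(A)_{\nu_0}\prod_{i\ge1}\nu_i!/(A+k)_{N-k}$, and $(\nu_i+1)!=(2)_{\nu_i}$. So every signed measure $\varsigma$ satisfies

$$(2.4)\qquad \|\varsigma\|_N^2=N!\,(A+k)_{N-k}\iint\xi_{N-k}\,d\varsigma\,d\varsigma=(A+k)_k\sum_{j\ge0}\lambda_{k+j,N}\,w_j(\varsigma),$$

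where $w_j(\varsigma)=\iint\Phi_j\,d\varsigma\,d\varsigma\ge0$ does not depend on $N$.

We claim that $M^2\xi_{M+1}\le\xi_M$ pointwise. By continuity we may assume that all $x_i=p_iq_i$ are positive. Note that $\sum\sqrt{x_i}\le1$. Let $t_\nu$ denote the product in the definition of $\xi$, and $e_i$ the $i$th unit vector. For $|\nu|=M+1$, the Cauchy–Schwarz inequality gives

$$\sum_{i:\nu_i\ge1}\sqrt{x_i}\;t_{\nu-e_i}=t_\nu\sum_i\frac{\nu_i(b_i+\nu_i-1)}{\sqrt{x_i}}\ge t_\nu\Big(\sum_i\sqrt{\nu_i(b_i+\nu_i-1)}\Big)^2\ge M^2t_\nu .$$

In the last step, the square root is at least $\nu_i$ for $i\ge1$ and at least $\nu_0-1$ for $i=0$. Summing over $\nu$ proves the claim.

The hypotheses imply $N\ge2k$. For a nonnegative $\varsigma$, the claim and (2.4) show that passing from $N$ to $N+1$ multiplies $\|\varsigma\|^2$ by at most $(N+1)(A+N)/(N-k)^2\le e^{(A+1+3k)/N}$. Iterating,

$$(2.5)\qquad \|\varsigma\|^2_{2N}\le e^{A+1+3k}\|\varsigma\|_N^2\qquad(\varsigma\ge0).$$

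Now $w_j(\sigma-\tau)=0$ whenever $k+j\le r$. By (2.2), (2.4), the triangle inequality and (2.5),

$$\|\sigma-\tau\|_N\le e^{-r^2/(8N)}\|\sigma-\tau\|_{2N}\le e^{-r^2/(8N)+(A+1+3k)/2}\big(\|\sigma\|_N+\|\tau\|_N\big).$$

The exponent is at most $-1$, because $r^2/(8N)\ge(A+6)k/2$. Thus $\|\sigma-\tau\|_N\le\frac12(\|\sigma\|_N+\|\tau\|_N)$, which gives $\|\sigma\|_N\le3\|\tau\|_N$ and $\|\sigma-\tau\|_N\le2\|\tau\|_N$. The same bounds hold at $N'$. Finally, (2.4) and the monotonicity of $\lambda_{j,N}/\lambda_{j,N'}$ give $\|\sigma-\tau\|^2_N\le(\lambda_{r+1,N}/\lambda_{r+1,N'})\|\sigma-\tau\|_{N'}^2$. ||

Let $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ be the squared Hellinger distance.

THEOREM 2.4. *There is a constant $C$, depending only on $A$, such that for all $2\le r<N$ and $\Pi\in\mathcal C_r$,*

$$H^2(\mu_N^\Pi,\mu_N)\le N^C\Lambda(N,r+1).$$

PROOF. Put $\lambda=\lambda_{r+1,N}$, $k^*=\lfloor r^2/(\kappa N)\rfloor$ and $z=e^{16\kappa}$. By (2.1), $\lambda\ge e^{-A-8\kappa(k^*+1)}$. If $k^*=0$, the assertion follows from $H^2\le2$. So assume $k^*\ge1$. Then $e^A\lambda z^{k^*}\ge1$.

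Let $1\le k\le k^*$ and $x=(x_1<\dots<x_k)$. Let $\sigma_x$ be the conditional law under $\Pi$ of

$$\Big(1-\sum_iP\{x_i\},\ P\{x_1\},\dots,P\{x_k\}\Big),$$

given that the first $k$ observations equal $x$. Then $\sigma_x(p^\nu)\mu_k(dx)$ is the probability that the first $k$ observations lie in $dx$, the next $\nu_1$ equal $x_1$, and so on, and the last $\nu_0$ avoid $x$. This probability is determined by $\mu^\Pi_{k+|\nu|}$. By Theorem 2.1(a), it follows that for $\mu_k$-almost every $x$, the measures $\sigma_x$ and $\tau$ have the same moments up to degree $r-k$.

By exchangeability, $c_N(\nu)\sigma_x(p^\nu)\mu_k(dx)$ is the expected number of increasing $k$-tuples in $dx$ whose entries occur in a sample of size $N$ with multiplicities $\nu_1+1,\dots,\nu_k+1$. Let $E$ refer to the urn, and let integrals be over increasing tuples. Then

$$(2.6)\qquad \int\|\tau\|_N^2\,d\mu_k=E\binom{K_N}{k},\qquad E_\Pi\binom{K_N}{k}\le\int\|\sigma_x\|_N\|\tau\|_N\,d\mu_k\le3E\binom{K_N}{k},$$

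by the Cauchy–Schwarz inequality and Lemma 2.3. The equality in (2.6) holds for every sample size at least $k$.

The terms with $\nu_0=0$ give the law of the order statistic on $\{K_N=k\}$, and the order statistic is sufficient. Since $(\sqrt u-\sqrt v)^2\le(u-v)^2/v$, the event $\{K_N=k\}$ contributes at most $\int\|\sigma_x-\tau\|_N^2\,d\mu_k$ to $H^2$. Apply Lemma 2.3 with $N'=\lfloor r^2/(\kappa k)\rfloor\le N^2$. By (2.1), $\lambda_{r+1,N'}\ge e^{-A}z^{-k}$. The contribution is therefore at most $4e^A\lambda z^kE\binom{K_{N^2}}{k}$.

The event $\{K_N>k^*\}$ contributes at most the sum of its two probabilities. By (2.6), this is at most $4E\binom{K_N}{k^*}\le4e^A\lambda z^{k^*}E\binom{K_{N^2}}{k^*}$. Adding the contributions and using Theorem 2.1(c), we obtain

$$H^2\le8e^A\lambda\,E(1+z)^{K_{N^2}}\le8e^A\lambda\exp\{z(1+A+2A\log N)\}.$$

The theorem follows from (2.1). ||

THEOREM 2.5. *For $2\le r\le m$ we have $\Delta(m,r)\le m^C\Lambda(m,r)$, where $C$ depends only on $A$ and $W(\mathbb R)$. Consequently there is a constant $C'$ such that, as $m\to\infty$ with $r\ge C'\sqrt{m\log m}$, the ratio $R_n(G_n,\Pi)/R(\Pi)$ tends to $1$ uniformly in $\Pi\in\mathcal C_r$ and $n\ge1$.*

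PROOF. Let $S_\Pi$ and $S$ be the conditional laws of observation $m+1$ given the first $m$, under $\Pi$ and under the urn. Their distribution functions are the Bayes estimator $F_\Pi$ and $\tilde F$. Since $\tilde F$ has risk $R(\alpha)$ under $\Pi$, and total variation distance is at most $H$,

$$R(\alpha)-R(\Pi)=\int E_\Pi(F_\Pi-\tilde F)^2dW\le W(\mathbb R)\,H^2(\mu_m^\Pi\otimes S_\Pi,\ \mu_m^\Pi\otimes S).$$

Insert $\mu_m\otimes S=\mu_{m+1}$ and use the triangle inequality. The last Hellinger distance is at most

$$H(\mu^\Pi_{m+1},\mu_{m+1})+H(\mu_m,\mu_m^\Pi)\le2H(\mu^\Pi_{m+1},\mu_{m+1}).$$

The first assertion follows from Theorem 2.4, because $\Lambda(m+1,r+1)\le\Lambda(m,r)$. The second follows from (1.1), (1.4) and (2.1). ||

**3. The performance of an arbitrary estimator.** Our lower bounds write the Dirichlet process as a mixture of priors in $\mathcal C_r$, in such a way that past samples are of no help. Let $I_0,\dots,I_k$ be intervals that partition $\mathbb R$, with $a_i=\alpha(I_i)>0$. Let $\gamma$ be the Dirichlet distribution with parameter $(a_0,\dots,a_k)$.

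DEFINITION 3.1. An *$r$-splitting* of $\gamma$ is a measurable family of probability measures $\gamma_\omega$ on $\Sigma_k$, indexed by a random element $\omega$, such that $E\gamma_\omega=\gamma$ and every $\gamma_\omega$ has the moments of $\gamma$ up to degree $r$.

To an $r$-splitting we attach the following experiment. Draw $\omega$, and then $p$ from $\gamma_\omega$. Independently draw $Q_0,\dots,Q_k$ as in Theorem 2.1(b), and put $P=\sum p_iQ_i$. Unconditionally, $P$ is a Dirichlet process with parameter $\alpha$. Draw a sample $X$ of size $m$ from $P$ and, independently, a point $Y$ from $Q_0$.

Let $\mathcal M$ be the event that $X$ has an observation in $I_0$ and that the first such observation equals $Y$. Given $\omega$, $p$ and the numbers of observations in the intervals, $\mathcal M$ has probability $1/(1+a_0)$, provided the number in $I_0$ is positive. Let $\omega^*$ equal $\omega$ on $\mathcal M$, and an independent copy of $\omega$ otherwise. Here $F$ refers to $P$, and $\tilde F$ and $\hat F$ are computed from $X$.

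LEMMA 3.2. *For every $r$-splitting and every $n$,*

$$(3.1)\qquad \rho_n(m,r)\ge R(\alpha)-\int E\operatorname{Var}(F(t)\mid X,\omega^*)\,dW(t)=\int E\{E(F(t)\mid X,\omega^*)-\tilde F(t)\}^2dW(t).$$

PROOF. The equality holds because $\tilde F(t)=E(F(t)\mid X)$.

Cut $I_0$ into $L$ bins of equal $\alpha$-measure. For $\boldsymbol\omega=(\omega_1,\dots,\omega_L)$, define a prior $\Pi_{\boldsymbol\omega}$ as follows. Draw the $Q_i$ and $Y$ first. Then draw $p$ from $\gamma_{\omega_l}$, where $l$ is the bin of $Y$, and put $P=\sum p_iQ_i$. Given $Y$ and the $Q_i$, the $P^r$-measure of any Borel set is a polynomial of degree at most $r$ in $p$. Hence $\Pi_{\boldsymbol\omega}\in\mathcal C_r$.

Now let $\omega_1,\dots,\omega_L$ be independent copies of $\omega$. The bins used by the $n+1$ populations are independent and uniform. With probability at least $1-n/L$, the current bin has not been used before. If on the remaining event we give the current population a fresh copy of $\omega$, it becomes a Dirichlet process independent of the past. Estimators may be taken to have values in $[0,1]$, so every $\delta$ satisfies

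$$E\,R_n(\delta,\Pi_{\boldsymbol\omega})\ge R(\alpha)-nW(\mathbb R)/L .$$

A statistician who knows $\boldsymbol\omega$ can look up the coordinate belonging to the bin of the first current observation in $I_0$, and draw a fresh copy if there is no such observation. If that observation is $Y$, this gives the coordinate actually used. If it lies in a different bin from $Y$, this gives an independent copy. By Theorem 2.1(c), the remaining case has probability at most $1/L$. Therefore

$$E\,R(\Pi_{\boldsymbol\omega})\le\int E\operatorname{Var}(F(t)\mid X,\omega^*)\,dW(t)+W(\mathbb R)/L .$$

Subtract, and let $L\to\infty$. ||

THEOREM 3.3. *There is a constant $C$, depending only on $\alpha$ and $W$, such that $\rho_n(m,r)\ge m^{-C}\Lambda(m,r)$ for all $2\le r\le m$ and $n\ge1$.*

PROOF. Since $V>0$, there is a $t^*$ with $0<F_0(t^*)<1$ and $\int_{t\ge t^*}(1-F_0)^2dW>0$. Take $I_0=(-\infty,t^*]$ and $I_1=(t^*,\infty)$. Write $\theta=p_0$, let $N$ be the number of observations in $I_0$, and put $\tilde\theta=(a_0+N)/(A+m)$.

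Let $\phi_j$ be the orthonormal polynomials of the beta law of $\theta$, with leading coefficients $\beta_j>0$. By standard properties of Jacobi polynomials [14, Chapter IV and Theorem 7.32.1], the ratios $\beta_{j+1}/\beta_j$ are bounded, and $\max_{[0,1]}|\phi_j|$ grows at most polynomially in $j$. Let $\omega=\pm1$ with equal probabilities. Then

$$d\gamma_\omega=(1+\omega\epsilon\phi_{r+1}(\theta))\,d\gamma,\qquad \epsilon=1/\max_{[0,1]}|\phi_{r+1}|,$$

is an $r$-splitting.

For $t\ge t^*$ put $h(t)=\alpha((t,\infty))/a_1$. Averaging over $Q_1$ and the observations in $I_1$ gives

$$(3.2)\qquad E(F(t)-\tilde F(t)\mid\theta,N,\omega^*)=h(t)(\theta-\tilde\theta).$$

Also $E(\omega^*\mid\theta,N)=\epsilon\phi_{r+1}(\theta)/(1+a_0)$ on $\{N\ge1\}$. So for any function $g$ with $g(0)=0$,

$$(3.3)\qquad E[(F(t)-\tilde F(t))\,\omega^*g(N)]=\frac{\epsilon h(t)}{1+a_0}\,E[(\theta-\tilde\theta)g(N)\phi_{r+1}(\theta)].$$

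Choose $g(N)=N\psi(N)$, where $\psi(N)=E(\phi_{r-1}(\theta)\mid N)$. Since $E(\theta^j\mid N)=(a_0+N)_j/(A+m)_j$, the function $\psi$ is a polynomial of degree $r-1$ with leading coefficient $\beta_{r-1}/(A+m)_{r-1}$. Further, $E(N^j\mid\theta)$ is a polynomial of degree at most $j$ in which $\theta^j$ has coefficient $m(m-1)\cdots(m-j+1)$. By orthogonality only these top coefficients matter, and we find

$$E\psi(N)^2=E[\psi(N)\phi_{r-1}(\theta)]=\lambda_{r-1,m},$$

$$E[(\theta-\tilde\theta)g(N)\phi_{r+1}(\theta)]=\frac{\beta_{r-1}}{\beta_{r+1}}\,\lambda_{r-1,m}\,\frac{(m-r+1)(A+r)}{A+m}\ge\frac{\beta_{r-1}}{\beta_{r+1}}\,\lambda_{r-1,m}.$$

In particular $Eg(N)^2\le m^2\lambda_{r-1,m}$. Applying the Cauchy–Schwarz inequality to (3.3) yields

$$E\{E(F(t)\mid X,\omega^*)-\tilde F(t)\}^2\ge\Big(\frac{\epsilon\,h(t)\,\beta_{r-1}}{m(1+a_0)\beta_{r+1}}\Big)^2\lambda_{r-1,m}.$$

Integrate over $t\ge t^*$, and use Lemma 3.2 and $\lambda_{r-1,m}\ge\lambda_{r,m}\ge e^{-A}\Lambda(m,r)$. ||

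Theorems 2.5 and 3.3 together prove (1.5).

**4. Failure below the threshold.** We now construct splittings for which knowledge of $\omega$ removes nearly all of the risk. Most of the mass of $\gamma_\omega$ will lie on a set so sparse that the sample identifies the piece containing $p$. The set is built by matching moments on small boxes, a familiar technique for mixtures (see Ma, Wu and Yang [11] and the references there). The identification step is a form of Shannon's random coding argument. The logarithm in (1.6) comes from using order $\log m$ coordinates at once.

For $u\in\mathbb R^{k+1}\setminus\{0\}$, put $p(u)=(u_0^2,\dots,u_k^2)/|u|^2$, where $|u|$ is the Euclidean norm.

LEMMA 4.1. *Let $q$ be a polynomial of degree at most $r$ with $\max_{\Sigma_k}|q|=1$.*

(a) *If all $a_i\le1$, then $\int q^2d\gamma\ge\Gamma(A)\prod_i a_i\big/\{4\,k!\,(4r^2)^k\}$.*

(b) *Let $0<\varrho\le|z|/4$, and let $d\ge20r\varrho/|z|$ be an integer. On the ball $|u-z|\le\varrho$, the function $q(p(u))$ is within $e^{-d/3}$ of its Taylor polynomial of degree $d$ at $z$.*

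PROOF. (a) Markov's inequality states that $\max|f'|\le2r^2\max|f|$ for polynomials of degree at most $r$ on $[0,1]$. Apply it along segments issuing from a point where $|q|=1$. It shows that $|q|\ge1/2$ on a copy of $\Sigma_k$ scaled by $1/(4r^2)$. This copy has volume $(4r^2)^{-k}/k!$, and the density of $\gamma$ is at least $\Gamma(A)\prod a_i$.

(b) Identify a plane through $0$, $z$ and $u$ isometrically with $\mathbb C$, so that $z$ and $u-z$ become $w_0$ and $w_1$. On this plane $q(p(w))=L(w/\bar w)$, where $L$ is a Laurent polynomial with exponents between $-r$ and $r$, bounded by $1$ on the unit circle. By the maximum principle, $|L(\zeta)|\le\max(|\zeta|,1/|\zeta|)^r$.

For real $x$, the function $f(x)=q(p(z+x(u-z)))$ equals $L((w_0+xw_1)/(\bar w_0+x\bar w_1))$. This extends analytically to $|x|\le2$. There, with $y=2\varrho/|z|\le1/2$,

$$|f|\le\Big(\frac{1+y}{1-y}\Big)^r\le e^{3ry}\le e^{0.3d}.$$

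By Cauchy's estimates, the Taylor remainder at $x=1$ is at most $e^{0.3d}2^{-d}\le e^{-d/3}$. ||

Fix an integer $J\ge\max(2,A)$, and points $t_1<\dots<t_{J-1}$ with $F_0(t_j)=j/J$. They cut $\mathbb R$ into $J$ *blocks*, each closed on the right. Let $k$ be the largest multiple of $J-1$ not exceeding $(A/16)\log m$. Let $I_0$ be the first block, and divide the other blocks into intervals $I_1,\dots,I_k$ of equal $\alpha$-measure. For large $m$,

$$(4.1)\qquad a_0=A/J\le1,\qquad 8/\log m\le a_i\le A/k\le1\quad(i\ge1).$$

The vector $\Theta(p)=(F(t_1),\dots,F(t_{J-1}))$ consists of partial sums of $p$. Let $\hat p$ be the vector of sample proportions in $I_0,\dots,I_k$.

LEMMA 4.2. *There is a $c_0>0$, depending only on $A$, with the following property. For each fixed $J$ and all large $m$, there is an $r$-splitting of $\gamma$ with $r=\lfloor c_0\sqrt{mk}\rfloor$ such that, as $m\to\infty$:*

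(a) *some statistic $\bar\Theta(\hat p,\omega)$ satisfies $\sqrt m\,|\bar\Theta(\hat p,\omega)-\Theta(p)|\to0$ in probability;*

(b) *if $\omega'$ is an independent copy of $\omega$, the total variation distance between the laws of $(\hat p,\omega)$ and $(\hat p,\omega')$ tends to $1$.*

PROOF. In this proof $C$ denotes constants that depend only on $A$. Inequalities are asserted for all $m$ beyond a bound that may also depend on $J$ and $c_0$.

*Step 1: boxes and cells.* Let $u_0,\dots,u_k$ be independent and nonnegative, with $u_i^2$ gamma distributed with shape $a_i$ and scale $1$. Then $p(u)$ has law $\gamma$, and $|u|^2$ is gamma with shape $A$ and independent of $u/|u|$.

Partition the orthant by a grid of boxes of side $\ell=k^3/\sqrt m$. For a box $B$ with lower corner $z$, let $T=\{i:z_i\ge m^{-1/4}\}$, and let $\nu$ be the number of elements of $T$. Call $B$ *regular* if $1/k\le|z|\le\sqrt k$ and $\nu\ge k/2$. There are finitely many regular boxes. By (4.1), for $i\ge1$,

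$$\Pr(u_i<2m^{-1/4})\le(4m^{-1/2})^{a_i}/\Gamma(1+a_i)\le e^{-4}+o(1).$$

By the law of large numbers, $u$ therefore lies in a regular box with probability tending to $1$.

Regular boxes have two further properties.

(i) The sum $\sum_{i\notin T}u_i^2$ varies by at most $m^{-2/3}$ on the closure of $B$.

(ii) For $i\in T$, the density of $u_i$ varies by a factor of at most $2$ on $[z_i-\ell,z_i+2\ell]$. Indeed, it is proportional to $x^{2a_i-1}e^{-x^2}$, whose logarithmic derivative is $O(m^{1/4})$ there.

For each block, form the sum of $u_i^2$ over those $i\in T$ for which $I_i$ lies in that block. Divide each regular box into *cells* according to the integer parts of $k^3\sqrt m$ times these $J$ sums, and discard cells of probability zero. Each sum varies by at most $4k\ell$ on the box, so a box has at most $k^{8J}$ cells. Each cell is a product $D=D_T\times B_{T^c}$. By (i) and $|z|\ge1/k$, the vector $\Theta(p(u))$ varies by $o(m^{-1/2})$ on the closure of a cell, uniformly over cells.

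*Step 2: the splitting.* For a regular box put $\varrho=\ell\sqrt{k+1}$ and $d=\lceil20r\varrho/|z|\rceil$. Then $\varrho\le|z|/4$ and

$$(4.2)\qquad k^3\le d\le Cr\ell\sqrt k/|z| .$$

For a cell $D$, consider the probability measures on the closure of $D_T$ whose moments up to degree $d$ agree with those of $u_T$ given $u\in D$. They form a compact metrizable convex set. An extreme point has at most $\binom{d+\nu}{\nu}$ support points, since otherwise it could be perturbed in both directions without changing these moments. By Choquet's theorem [12], there is a random extreme point $\omega_D$ whose mean is the law of $u_T$ given $u\in D$. Choose the $\omega_D$ independently, and put $\omega=(\omega_D)$.

Given $\omega$, form $U$ from an independent $u$ as follows. If $u$ lies in a cell $D$, replace $u_T$ by a draw from $\omega_D$ and keep the other coordinates. Otherwise let $U=u$. Let $\gamma'_\omega$ be the law of $p(U)$ given $\omega$. Then $E\gamma'_\omega=\gamma$. Given $\omega$ and the cell, $U$ and $u$ have the same moments up to degree $d$, because both laws are products over $T$ and $T^c$. By Lemma 4.1(b) and (4.2), every polynomial $q$ of degree at most $r$ satisfies

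$$\Big|\int q\,d(\gamma'_\omega-\gamma)\Big|\le2e^{-k^3/3}\max_{\Sigma_k}|q| .$$

We now remove this error. Let $h_\omega$ be the polynomial on $\Sigma_k$ of degree at most $r$ such that $\int qh_\omega\,d\gamma=\int q\,d(\gamma'_\omega-\gamma)$ for all such $q$. By linearity, $Eh_\omega=0$. Since $\log r=O(k)$, Lemma 4.1(a) gives

$$\max|h_\omega|^2\le e^{Ck^2}\int h_\omega^2\,d\gamma\le2e^{Ck^2-k^3/3}\max|h_\omega| .$$

Thus $\max|h_\omega|\le1/m$, and

$$d\gamma_\omega=\frac{d\gamma'_\omega+(m^{-1}-h_\omega)\,d\gamma}{1+m^{-1}}$$

defines an $r$-splitting. Each $\gamma_\omega$ is within $1/m$ of $\gamma'_\omega$ in total variation. It therefore suffices to prove (a) and (b) with $p=p(U)$.

*Step 3: the sampling error.* Square roots of vectors are taken coordinatewise. Chernoff's bound for a Poisson variable $Z$ with mean $\lambda$ gives $\Pr((\sqrt Z-\sqrt\lambda)^2>y)\le2e^{-y}$. Hence $E\exp\{(\sqrt Z-\sqrt\lambda)^2/2\}\le3$. Given $p$, the vector $m\hat p$ is distributed as independent Poisson variables with means $mp_i$, conditioned on having sum $m$. This event has probability at least $1/(e\sqrt m)$. So, with $\eta=\sqrt{C_1k/m}$,

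$$(4.3)\qquad \Pr\big(|\sqrt{\hat p}-\sqrt p|\ge\eta\ \big|\ p\big)\le e\sqrt m\;3^{k+1}e^{-C_1k/2}\to0,$$

provided that $C_1\ge1$ is large enough in terms of $A$. Fix such a $C_1$.

*Step 4: sparseness.* A *plate* of the cell $D$ is a set $S=\{v\}\times B_{T^c}$, where $v$ is an atom of $\omega_D$. Let $S^\circ=\{y/|y|:y\in S\}$. We claim that, if $c_0$ is small enough, then for every fixed $\omega$,

$$(4.4)\qquad \sum_{\text{plates }S}\Pr\big(\operatorname{dist}(u/|u|,S^\circ)<2\eta\big)\le e^{-k}.$$

Fix a plate $S$ belonging to the box $B$, and put $s=\min_{y\in S}|y|$. Then $|z|\le s\le2|z|$. By (i), $|y|\le(1+\eta)s$ on $S$. The event $\{s\le|u|\le(1+\eta)s\}$ is independent of $u/|u|$. Its probability is at least $e^{-Ck}$, since $\eta s\ge e^{-Ck}$ and the density of $|u|$ is at least $e^{-Ck}$ on $[1/k,4\sqrt k]$.

If this event occurs together with the event in (4.4), then some $y\in S$ satisfies

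$$|u-y|\le2\eta|u|+\eta s\le8\eta|z|<\ell .$$

Let $B^+$ be the union of $B$ and its neighboring boxes. A ball of radius $x$ in $\mathbb R^\nu$ has volume at most $(5x/\sqrt\nu)^\nu$. By (ii) and the independence of the coordinates, the term for $S$ in (4.4) is at most

$$e^{Ck}\Big(\frac{80\,\eta|z|}{\ell\sqrt\nu}\Big)^{\nu}\Pr(u\in B^+).$$

The box has at most $k^{8J}(2ed/\nu)^\nu$ plates. By (4.2) and $\nu\ge k/2$,

$$\frac{d\,\eta|z|}{\ell\,\nu^{3/2}}\le\frac{Cr\eta}{k}\le Cc_0 .$$

Finally, $\sum_B\Pr(u\in B^+)\le3^{k+1}$. When $Cc_0\le1$, the sum in (4.4) is therefore at most $k^{8J}e^{Ck}(Cc_0)^{k/2}$. Since $k^{8J}\le e^k$ for large $m$, (4.4) holds for a $c_0$ that depends only on $A$.

*Step 5: identification.* Call a cell a *candidate* if one of its plates satisfies $\operatorname{dist}(\sqrt{\hat p},S^\circ)<\eta$. Since $\sqrt p=U/|U|$, Step 1 and (4.3) show that, with probability tending to $1$, $u$ lies in a cell and this cell is a candidate.

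Outside the event in (4.3), another cell can be a candidate only if $U/|U|$ is within $2\eta$ of $S^\circ$ for one of its plates $S$. Given $u\in D$, and averaging over $\omega_D$, the vector $U$ has the law of $u$ given $u\in D$. It is also independent of $(\omega_{D'})_{D'\ne D}$. So (4.4) applies, and the probability of a false candidate tends to $0$.

Let $\bar\Theta$ be the value of $\Theta(p(\cdot))$ at a fixed point of the candidate cell when there is exactly one, and $0$ otherwise. Then (a) follows from Step 1. If the plates are taken from $\omega'$ instead, (4.3) and (4.4) show that with probability tending to $1$ there is no candidate at all. This proves (b). ||

THEOREM 4.3. *There is a $c>0$, depending only on $A$, such that $\inf_n\rho_n(m,r)/R(\alpha)\to1$ as $m\to\infty$, uniformly in $2\le r\le c\sqrt{m\log m}$.*

PROOF. Take $c=c_0\sqrt A/5$ and fix $J$. For large $m$, the splitting of Lemma 4.2 is an $r$-splitting for every $r$ in the stated range. The probability of $\mathcal M$, on which $\omega^*=\omega$, tends to $1/(1+a_0)\ge1-A/J$.

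Let $\check F(t_j)$ be the point of the interval $\hat F(t_j)\pm J^{1/4}/\sqrt m$ nearest to the $j$th coordinate of $\bar\Theta(\hat p,\omega^*)$. Put $Z=\sqrt m\,|\hat F(t_j)-F(t_j)|$, so that $EZ^4\le1$. On $\{Z>J^{1/4}\}$, the error $\sqrt m\,|\check F(t_j)-F(t_j)|$ is at most $2Z$. On the complement it is at most $\min(2J^{1/4},\sqrt m\,|\bar\Theta-\Theta|)$. By Lemma 4.2(a),

$$mE(\check F(t_j)-F(t_j))^2\le4(1+A)J^{-1/2}+o(1).$$

Estimate $F(t)$ by $\hat F(t)$ in the first block, and by $\check F(t_j)+\hat F(t)-\hat F(t_j)$ in the block with left endpoint $t_j$. An increment of $\hat F$ within one block has mean squared error at most $1/(Jm)$. Hence

$$(4.5)\qquad m\sup_tE\operatorname{Var}(F(t)\mid X,\omega^*)\le8(1+A)J^{-1/2}+2/J+o(1).$$

Insert (4.5) in Lemma 3.2, and recall that $mR(\alpha)\to AV/(A+1)>0$. Letting $m\to\infty$ and then $J\to\infty$ shows that the lower limit of the ratio is at least $1$. By (1.4), the ratio never exceeds $1$. ||

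The same construction determines how long an exchangeable sequence must continue to imitate the urn.

COROLLARY 4.4. *There are constants $c,C'>0$, depending only on $A$, such that, as $N\to\infty$,*

$$\sup_{\Pi\in\mathcal C_r}d_{\rm TV}(\mu_N^\Pi,\mu_N)\to\begin{cases}0&\text{if } r\ge C'\sqrt{N\log N},\\ 1&\text{if } 2\le r\le c\sqrt{N\log N}.\end{cases}$$

*The transition thus occurs at $N\asymp r^2/\log r$.*

PROOF. The first case follows from Theorem 2.4 and (2.1). For the second, apply Lemma 4.2 with $m=N$ and any fixed $J$. The distance in part (b) is the average over $\omega$ of the distance between the laws of $\hat p$ under $\gamma_\omega$ and under $\gamma$. Choose an $\omega$ for which this distance is at least the average. The law of $\sum p_iQ_i$, with $p$ drawn from $\gamma_\omega$ independently of the $Q_i$, belongs to $\mathcal C_r$ and has the required property. ||

**5. Estimation of the mean.** Korwar and Hollander [9] also estimate the mean of $P_{n+1}$, under squared error loss, by the mean of $G_n$. The Dirichlet Bayes risk is then given by (1.1) with $V$ replaced by the variance of $F_0$. Define $\rho_n$ and $\Delta$ for this problem as in (1.3).

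THEOREM 5.1. *Let $\alpha$ be non-atomic with bounded support. Then (1.5) and (1.6) hold for estimation of the mean, with constants depending only on $\alpha$.*

PROOF. We may suppose that $\alpha$ is concentrated on $[0,1]$. Under any $\Pi\in\mathcal C_r$, so is $P$ almost surely, and its mean is $\int_0^1(1-F(t))\,dt$. The mean of $\tilde F$ is linear in the observations, so its risk is constant on $\mathcal C_2$. The upper bound follows from the Cauchy–Schwarz inequality and Theorem 2.5, with $W$ equal to Lebesgue measure on $[0,1]$.

The proof of Lemma 3.2 applies without change to any functional of $P$ with values in $[0,1]$. The expected conditional variance of the mean is at most $\sup_tE\operatorname{Var}(F(t)\mid X,\omega^*)$. So (4.5) gives (1.6).

For the lower bound in (1.5), use the splitting of Theorem 3.3. Let $\bar x_0<\bar x_1$ be the means of the normalized restrictions of $\alpha$ to $I_0$ and $I_1$. Given $N$, the event $\mathcal M$ concerns only ties among draws from $Q_0$. By Theorem 2.1(c), conditioning on it does not change the law of any single draw. Hence (3.2) holds for the difference between the means of $F$ and $\tilde F$, with the nonzero constant $\bar x_0-\bar x_1$ in place of $h(t)$. The rest of the proof of Theorem 3.3 is unchanged. ||
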